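# Automatic Rotations Away from Sparsity: Universality and Instability of the PXL-EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PXL-EM algorithm of Ročková and George searches for sparse factor loadings by alternating spike-and-slab LASSO regressions with changes of the factor basis. We show that, without a monotonicity safeguard, it admits no general convergence guarantee, even when the model and the number of factors are correct and the sample is arbitrarily large. For any fixed, unequal spike and slab penalties, we construct a two-factor model in which the algorithm, started near any rotation of the truth, rotates forever. With $2d+3$ factors, a suitable model and start make it iterate any continuous self-map of the $d$-dimensional ball, to any prescribed accuracy per application. Exact sparsity is no protection. We find the limiting local rate at a known zero pattern as the responses are replicated. This yields three-factor models with a unique sparsest loading matrix which, in every column order, PXL-EM retains only from a null set of starting values. Ordinary EM with a large spike penalty retains it from an open set. The examples cover both the Cholesky and the symmetric square root.

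**Keywords:** Chaos; Factor Rotation; Parameter Expansion; PXL-EM; Spike-and-slab LASSO.

## 1 Automatic Rotations Revisited

Factor analysis explains the dependence among $G$ responses by $K$ latent variables. In its Gaussian form, the centered observations are independent with
$$y_i\sim\mathcal N_G(0,\Lambda),\qquad \Lambda=BB'+\Sigma,\qquad 1\le i\le n, \tag{1.1}$$
where $B$ is a $G\times K$ loading matrix and $\Sigma=\operatorname{diag}\{\sigma_j^2\}$. The likelihood is constant along the orbit $\{BQ:Q\in O(K)\}$. Ročková and George (2014), henceforth RG, let a spike-and-slab LASSO (SSL) prior choose among these orientations. Their PXL-EM algorithm applies the parameter expansion of Liu et al. (1998) to the likelihood only: after each thresholding step, it multiplies the loadings by a square root of the estimated factor covariance. The device has since been used for group factor models (Zhao et al., 2016), dynamic factor models (McAlinn et al., 2018) and item response models (Li et al., 2023).

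RG point out that the iteration is not monotone. They suggest switching to EM or adding the acceptance step of van Dyk and Tang (2003). This leaves open what the rotations do when left alone. The classical theory points to tame behavior. Under regularity conditions, limit points of EM are stationary (Wu, 1983), and the cycles exhibited by Vaida (2005) run through stationary points of equal likelihood. One-step-late algorithms, to which RG relate PXL-EM, converge locally in regular problems when the penalty is weak (Green, 1990). We know of no earlier example in which PXL-EM fails to converge.

We show that the rotations can do essentially anything, however weak the prior is relative to the likelihood. A well-conditioned model can make them spin forever (Theorem 3.2) or follow a prescribed dynamical system (Theorem 4.1). The construction uses both of RG's innovations: the expansion converts shrinkage into rotation, and the SSL penalty responds differently to loadings of different sizes. A second mechanism expels the algorithm from an exactly sparse truth, at an arbitrarily large geometric rate (Theorem 5.2). Universality theorems of a similar flavor are known for potential wells (Tao, 2017) and for learning in games (Andrade et al., 2021). Here the algorithm and its penalties are fixed, and only the true loadings are at our disposal.

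Section 2 records the iteration. Section 3 shows how to prescribe its rotations, and Section 4 deduces universality. Section 5 treats sparse loadings. Section 6 discusses the scope of the results, and the longer proofs are in the Appendix.

## 2 The PXL-EM Iteration

Throughout, $\lambda_0>\lambda_1>0$, the Indian buffet intensity satisfies $0<\alpha\le1$ and may depend on $G$, and the truncation level equals the true $K$. The SSL inclusion probability and adaptive penalty are
$$p(b,\theta)=\frac{\theta\lambda_1e^{-\lambda_1|b|}}{\theta\lambda_1e^{-\lambda_1|b|}+(1-\theta)\lambda_0e^{-\lambda_0|b|}},\qquad \lambda(b,\theta)=\lambda_1p(b,\theta)+\lambda_0[1-p(b,\theta)].$$
Let $S=n^{-1}\sum_i y_iy_i'$. At the current value $(B,\Sigma,\theta)$, the E-step yields $p_{jk}=p(\beta_{jk},\theta_k)$, $\lambda_{jk}=\lambda(\beta_{jk},\theta_k)$ and
$$A=I+B'EB,\qquad C=B+\Lambda EB,\qquad\text{where } E=\Lambda^{-1}(S-\Lambda)\Lambda^{-1}. \tag{2.1}$$
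Here $A$ is the imputed second moment of the factors, and $C$, with rows $c_j'$, is their imputed cross moment with the responses. Put $\mathcal R_j(b)=S_{jj}-2c_j'b+b'Ab$. The update is
$$\beta_j^\star=\arg\min_b\Big\{\frac{n\mathcal R_j(b)}{2\sigma_j^2}+\sum_k\lambda_{jk}|b_k|\Big\},\qquad (\sigma_j^2)^+=\frac{n\mathcal R_j(\beta_j^\star)+1}{n+1},\qquad B^+=B^\star R(A). \tag{2.2}$$
The root $R(A)$ is either the lower Cholesky factor, which is RG's default, or the symmetric root of their Remark 4.3. Ordinary EM takes $B^+=B^\star$.

The vector $\theta^+$ maximizes RG's criterion (3.8) under the order constraint. Let $\bar p_k=G^{-1}\sum_jp_{jk}$. Then $\theta^+$ is a weighted decreasing isotonic regression of
$$\bar p_1,\ \dots,\ \bar p_{K-1},\ \frac{G\bar p_K+\alpha-1}{G+\alpha-1},$$
provided these values lie in $(0,1)$, as they will below. Isotonic regression fixes constant vectors and is 1-Lipschitz in the maximum norm (Robertson et al., 1988).

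Let $\Phi$ be the derivative of $R$ at $I$. For symmetric $T$, the Cholesky $\Phi(T)$ is the lower triangle of $T$ with its diagonal halved, and the symmetric $\Phi(T)$ is $T/2$. The map
$$\mathcal L(X)=X-\Phi(X+X') \tag{2.3}$$
is a projection onto skew-symmetric matrices that annihilates diagonal matrices. For the Cholesky root, $\mathcal L(X)$ has the same strict upper triangle as $X$. For the symmetric root, $\mathcal L(X)=(X-X')/2$.

Our true models have covariance $\Lambda_0=B_0B_0'+I$, where $B_0$ consists of $r$ stacked copies of a matrix $\bar B$. Large $r$ means strong factors. A start is *$\delta$-close to $Q\in O(K)$* if
$$\|B^{(0)}-B_0Q\|+\|\Sigma^{(0)}-I\|\le\delta,\qquad\theta^{(0)}\in[1/4,3/4]^K.$$
The data enter through the condition $\|S-\Lambda_0\|\le\delta$. Under the true model, it holds almost surely for all large $n$.

**Remark 2.1.** At a fixed point of EM, the optimality condition in (2.2) gives $A_{kk}=1+n^{-1}\sum_j\lambda_{jk}|\beta_{jk}|$. If $B$ has full column rank, then $BR(A)\ne B$. Hence Theorem 4.1 of the 2014 manuscript, which asserts that the posterior mode is fixed by PXL-EM, does not hold exactly. The discrepancy is only of order $1/n$ per iteration, but it can accumulate without limit.

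## 3 Prescribing the Rotation

Write $\nabla$ for the gradient on the unit sphere $\mathbb S^{K-1}$, and let $h(q)=(e_1'q)^2$. Given smooth even functions $\varphi,\psi$ on the sphere, define vector fields on $\mathbb S^{K-1}$ and on $O(K)$ by
$$v=\nabla\varphi+h\nabla\psi,\qquad \mathcal V(Q)=Q\,\mathcal L\big(Q'[v(Qe_1),\dots,v(Qe_K)]\big). \tag{3.1}$$
The next theorem says that every such field is, to any accuracy, the rotation performed by PXL-EM in some model.

**Theorem 3.1.** *Fix $K\ge2$, the penalties, the root, $\varphi,\psi$ and $\varepsilon>0$. There are $c>0$ and a matrix $\bar B$, of rank $K$ and condition number at most two, such that for every large $r$ there are $\delta,n_0$ with the following property.*

*Suppose that $n\ge n_0$, that $\|S-\Lambda_0\|\le\delta$, and that the start is $\delta$-close to some $Q\in O(K)$. Then there are $Q_m\in O(K)$, depending continuously on the start, with $\|B^{(m)}-B_0Q_m\|\le\varepsilon$ for all $m$. They satisfy $\|Q_m-Q\|\le\varepsilon$ for $m\le m_n=\lceil\sqrt n\rceil$, and*
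$$\Big\|Q_{m+1}-Q_m-\frac cn\mathcal V(Q_m)\Big\|\le\frac{\varepsilon c}n\qquad\text{for all }m\ge m_n. \tag{3.2}$$

*Proof.* Appendix (Section 7.1).

**Remark 3.1.** The term $h\nabla\psi$, which need not be a gradient, arises as follows. When $B_0'B_0$ is not scalar, a column changes length as it turns. Because the SSL penalty is not homogeneous, columns of different lengths are pushed in different directions. The proof chooses the rows of $\bar B$ to control this dependence, and this is where $\lambda_0\neq\lambda_1$ is used.

### 3.1 Perpetual Rotation: A Two-Factor Example

Let $J$ be the quarter turn of the plane.

**Theorem 3.2.** *Fix the penalties, the root and $0<\varepsilon<1/2$. There are a two-factor loading matrix $B_0$ with $\|B_0\|\ge1$ and constants $c,\delta,n_0$ such that the following holds whenever $n\ge n_0$ and $\|S-\Lambda_0\|\le\delta$. From every start that is $\delta$-close to any $Q\in O(2)$,*
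$$\|B^{(m)}-B_0e^{a_mJ}Q\|\le\varepsilon,\qquad\text{with}\quad \Big|a_{m+1}-a_m-\frac cn\Big|\le\frac{\varepsilon c}{n}\quad\text{for all }m\ge m_n.$$
*In particular, PXL-EM completes infinitely many full turns and does not converge.*

*Proof.* Write $q=(\cos t,\sin t)'$, so that $h=(1+\cos2t)/2$. Take $\psi=2\sin2t$ and $\varphi=-\sin2t-\frac14\sin4t$. Then $\varphi'+h\psi'=1$, that is, $v(q)=Jq$. Since $Q'JQ$ is skew-symmetric, $\mathcal V(Q)=JQ$ for both roots. Apply Theorem 3.1 with a smaller tolerance. □

## 4 Universality of the Rotations

Additional factors allow a rotation of this kind to serve as a clock that drives an arbitrary iteration.

**Theorem 4.1.** *Let $K=2d+3$. There is a smooth embedding $\iota$ of $\{y\in\mathbb R^d:|y|\le2\}$ into $\mathbb S^{K-1}$, depending only on $d$, with the following property.*

*Fix the penalties, the root, a continuous map $F:\mathbb R^d\to\{|y|\le1\}$ and $0<\varepsilon<1$. There are a loading matrix $B_0$, of condition number at most two, and constants $\delta,n_0$ for which the following holds. Suppose that $n\ge n_0$, that $\|S-\Lambda_0\|\le\delta$, and that the start is $\delta$-close to a $Q$ with $Qe_K=\iota(y_0)$, where $|y_0|\le1$. Then there are iterations $m_1<m_2<\cdots$ and points $y_1,y_2,\dots$ such that*
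$$|y_{i}-F(y_{i-1})|\le\varepsilon,\qquad \|B^{(m_i)}e_K-B_0\,\iota(y_i)\|\le\varepsilon\|B_0\|\qquad\text{for all } i\ge1.$$
*Each $y_i$ depends continuously on the start.*

*Proof.* Appendix (Section 7.2).

Since $\iota$ depends on neither $F$ nor $\varepsilon$, the simulated motion takes place on the scale of the loadings themselves.

**Example 4.1.** *(Chaos with five factors)* Take $d=1$, $F(y)=\sin2\pi y$ and $\varepsilon<1/4$. Start at $B^{(0)}=B_0Q(y_0)$, $\Sigma^{(0)}=I$ and $\theta_k^{(0)}=1/2$, where $Q(y_0)$ is continuous with last column $\iota(y_0)$. Let $I_\pm=\pm[1/4,3/4]$.

Suppose that $y_0\mapsto y_i$ maps a closed interval onto $I_+$ or $I_-$. On that interval, $y_{i+1}$ takes values above $3/4$ and below $-3/4$. It therefore maps one closed subinterval onto $I_+$ and another onto $I_-$. By nested intervals, every infinite sequence of signs occurs as the sequence of signs of $y_0,y_1,\dots$, for one and the same dataset.

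## 5 Repulsion from a Sparse Truth

The models above were not built to be sparse. We now turn to the situation for which PXL-EM was designed, and grant it the true zero pattern.

The *oracle map* is the update of $(B,\Sigma)$ with $S=\Lambda_0$, in which $\beta_j^\star$ minimizes $\mathcal R_j$ over the support of the $j$th row of $B_0$, $(\sigma_j^2)^+=\mathcal R_j(\beta_j^\star)$ and $B^+=B^\star R(A)$. It fixes $(B_0,I)$. Let $\mathcal J_r$ be its derivative there, and write $\operatorname{spr}$ for spectral radius.

**Theorem 5.1.** *Let $\bar B$ have full column rank and rows $x_j'$. Put $W=\bar B'\bar B$ and $W_l=\sum_{j:x_{jl}=0}x_jx_j'$. As $r\to\infty$, $\operatorname{spr}(\mathcal J_r)\to\operatorname{spr}(\mathcal T)$, where $\mathcal T$ acts on $K\times K$ matrices by*
$$\mathcal T(X)=\mathcal L(X)-\sum_{l=1}^KW^{-1}W_lXe_le_l'. \tag{5.1}$$
*For the Cholesky root, with $\Pi_l$ the projection onto the first $l-1$ coordinates,*
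$$\operatorname{spr}(\mathcal T)=\max_l\operatorname{spr}(\Pi_l-W^{-1}W_l). \tag{5.2}$$

*Proof.* Appendix (Section 7.3).

**Remark 5.1.** The quantity (5.2) is at most one if $W$ is diagonal, since each matrix in it is then similar to a difference of two symmetric matrices lying between $0$ and $I$. It is also at most one if $K=2$. In that case $W_2=we_1e_1'$, and the eigenvalues for $l=2$ are $0$ and $1-w(W^{-1})_{11}\in[0,1]$. Those for $l=1$ always lie in $[-1,0]$. With three factors, however, (5.2) is unbounded.

**Example 5.1.** *(Three overlapping groups)* Let $\bar B=H$, where
$$H=\begin{pmatrix}0&a&b\\ b&0&a\\ a&b&0\end{pmatrix},\qquad a=k+1,\quad b=-k,\quad k\ge4.$$
Then $\det H=3k^2+3k+1$. If $h_l'$ is the $l$th row and $u_l=H^{-1}e_l$, then $W^{-1}W_l=u_lh_l'$.

Consider first the Cholesky root. For any invertible $3\times3$ matrix $H$ with zero diagonal, $\Pi_2-u_2h_2'$ has zero second column. Its block on coordinates $1,3$ has trace $0$ and determinant $-H_{23}(H^{-1})_{32}$. It therefore has eigenvalues $\pm z$ with
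$$z^2=H_{12}H_{23}H_{31}/\det H.$$
After any signed permutation of the columns, with the rows reordered to restore the zero diagonal, this is $a^3/\det H$ or $b^3/\det H$. For $k=4$ the two values are $125/61$ and $-64/61$. In every column order,
$$\operatorname{spr}(\mathcal T)^2\ge\frac{k^3}{3k^2+3k+1}>1. \tag{5.3}$$

For the symmetric root, column order and signs are irrelevant. Write $\mathcal T=\mathcal L-\mathcal U\mathcal D$, where $\mathcal Us=H^{-1}\operatorname{diag}(s)$ and $\mathcal DX$ is the diagonal of $HX$, so that $\mathcal D\mathcal U=I$. Suppose that $\mathcal D(I-\mathcal L)\mathcal Us=z^2s$ with $s\neq0$ and $z\notin\{0,1\}$. Then
$$X=(z-1)^{-1}\mathcal L\mathcal Us+z^{-1}(I-\mathcal L)\mathcal Us$$
satisfies $\mathcal DX=-s$, and hence $\mathcal TX=zX$. Now $\mathcal D(I-\mathcal L)\mathcal U=(I+H\circ H^{-1})/2$, where the entrywise product $H\circ H^{-1}$ is circulant with first row $(0,ab^2,a^2b)/\det H$. The imaginary parts of its nonreal eigenvalues give
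$$\operatorname{spr}(\mathcal T)^2\ge\frac{\sqrt3\,k(k+1)(2k+1)}{4(3k^2+3k+1)}>1. \tag{5.4}$$

This instability survives in the actual algorithm. Say that a trajectory *retains $B_0$ with tolerance $\delta$* if the following hold at every iteration:

- $\|B-B_0\|+\|\Sigma-I\|\le\delta$;
- $B^\star$ has exactly the zeros of $B_0$;
- each $p_{jk}$ is within $\delta$ of the indicator that $(B_0)_{jk}\ne0$.

**Theorem 5.2.** *Fix $\lambda_1>0$ and $\bar z>1$. There is a $12\times3$ matrix $\bar B$ such that, for all large $r$, both roots, and every order and choice of signs of the columns of $B_0$, the following hold.*

*(a) Among the matrices $B_0X$ with $X$ invertible, $B_0$ is the unique sparsest, up to permuting and rescaling columns.*

*(b) $\operatorname{spr}(\mathcal J_r)>\bar z$.*

*(c) There are $\delta,n_0$ such that, for all $n\ge n_0$, $\lambda_0>\lambda_1$, $\|S-\Lambda_0\|\le\delta$ and $\theta^{(0)}\in[1/4,3/4]^3$, the set of $(B^{(0)},\Sigma^{(0)})$ from which PXL-EM retains $B_0$ with tolerance $\delta$ has Lebesgue measure zero.*

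*(d) Suppose that the data come from the model, $n\to\infty$ and $\lambda_0/\sqrt n\to\infty$. With probability tending to one, ordinary EM retains $B_0$ with tolerance $\delta$ from every start within $1/\lambda_0$ of $(B_0,I)$ with $\theta^{(0)}\in[1/4,3/4]^3$.*

*Proof.* Appendix (Section 7.4).

## 6 Discussion

A correct model, strong well-conditioned factors, a large sample and a start near the true orbit do not together ensure that PXL-EM converges. Adding a unique sparsest loading matrix and a large spike penalty to a correct model does not ensure that the true pattern is stable. Switching to the symmetric root repairs neither failure. Any general guarantee must therefore restrict the loadings further or modify the iteration, for instance by the safeguards that RG suggest. Our results do not apply to those safeguarded versions.

The examples are constructed, and $n$ is taken large after $G$ has been fixed, so they do not describe typical performance when $G\gg n$. The motion in Sections 3 and 4 has speed of order $1/n$. A stopping rule with a fixed tolerance on successive iterates would mistake it for convergence and return nearly the initial orientation. The instability in Section 5 does not slow down with $n$ or $G$, but it is local, and we do not determine where the expelled trajectories go.

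## 7 Appendix

### 7.1 Proof of Theorem 3.1

Steps 1 and 2 eliminate the fast variables, in the usual manner of singular perturbation theory. They hold for any fixed $B_0$ of rank $K$ with $r\ge3$, and for arbitrary weights $\lambda_{jk}\in[\lambda_1,\lambda_0]$. In them, $o(1)$ denotes a quantity tending to zero as $\delta\to0$ and $n\to\infty$, uniformly in the iteration, the start and the weights. Steps 3 to 5 construct $\bar B$.

**Step 1: the fitted covariance settles.** The optimality condition in (2.2) is $B^\star A=C-\Sigma Z/n$. Here $Z_{jk}=\lambda_{jk}s_{jk}$, where $s_{jk}\in[-1,1]$ equals $\operatorname{sign}\beta^\star_{jk}$ whenever $\beta_{jk}^\star\ne0$. Therefore
$$B^+=(C-\Sigma Z/n)\,[R(A)']^{-1}. \tag{7.1}$$
Let $\xi=(L,\Sigma)$ with $L=BB'$, regarded as a point of the manifold on which $L$ has rank $K$. Then $\xi^+=\Psi_S(\xi)+O(1/n)$, where
$$\Psi_S(\xi)=\big(CA^{-1}C',\ \operatorname{diag}(S-CA^{-1}C')\big)$$
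is smooth and depends on $B$ only through $L$. The map $\Psi_{\Lambda_0}$ fixes $\xi_0=(B_0B_0',I)$.

For a tangent vector $(\dot L,\Delta)$ at $\xi_0$, put $D=\dot L+\Delta$. Let $P$ be the orthogonal projection onto $\ker B_0'$, so that $PDP=P\Delta P$. If $i,j,k$ index three equal rows of $B_0$, then
$$\Delta_{ii}=(e_i-e_j)'P\Delta P(e_i-e_k).$$
Hence $D$ determines the tangent vector.

Put $\dot E=-\Lambda_0^{-1}D\Lambda_0^{-1}$. Differentiating (2.1) gives
$$\dot L^+=\dot L+\Lambda_0\dot E\Lambda_0-\dot E=-\Delta-\dot E,\qquad \Delta^+=\Delta+\operatorname{diag}\dot E. \tag{7.2}$$
Thus $D^+$ is the off-diagonal part of $\Lambda_0^{-1}D\Lambda_0^{-1}$, and $\|D^+\|_F\le\|D\|_F$. Equality requires $D=P\Delta P$ and $\operatorname{diag}D=0$, which force $\|D\|_F^2=\operatorname{tr}(\Delta D)=0$. So, in a chart around $\xi_0$, the map $\Psi_S$ is a contraction with a constant $\kappa<1$ for all $S$ near $\Lambda_0$.

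When $S=\Lambda_0$, the point $\xi_0$ is a strict local maximizer of the likelihood. For nearby $S$ there is therefore a local maximizer $\xi_S=\xi_0+o(1)$. Its score equations are $EB=0$ and $\operatorname{diag}E=0$. They give $C=B$, $A=I$ and $S-\Lambda=\Sigma E\Sigma$, so $\xi_S$ is fixed by $\Psi_S$. By induction,
$$d_m:=\operatorname{dist}(\xi^{(m)},\xi_S)+1/n\le o(1)\kappa^m+O(1/n).$$
At iteration $m$, both $EB$ and $B^\star-B$ are $O(d_m)$.

**Step 2: the orientation drifts.** Let $W$ be positive definite and $T$ symmetric. The symmetric part of $\Phi(T)+W^{-1}T$ is $(T+W^{-1}T+TW^{-1})/2$, which is a bijective function of $T$. The matrices $\Phi(T)+W^{-1}T$ therefore form a complement to the skew-symmetric matrices. Let $\mathcal L_W$ be the projection onto the latter along this complement. As $W^{-1}\to0$, we have $\mathcal L_W\to\mathcal L$.

Put $W_0=B_0'B_0$. For $B$ near the orbit of $B_0$, take the polar decomposition $W_0^{-1}B_0'B=UP_B$ and define
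$$\mathcal Q(B)=U\exp\{\mathcal L_{U'W_0U}(P_B-I)\}\in O(K).$$
This map is smooth and satisfies $\mathcal Q(B_0Q)=Q$. Its derivative at $B_0Q$ is
$$\dot B\mapsto Q\,\mathcal L_{Q'W_0Q}(Q'W_0^{-1}B_0'\dot B).$$
Set $Q_m=\mathcal Q(B^{(m)})$ and $W^{(m)}=Q_m'W_0Q_m$. Then $B^{(m)}=B_0Q_m+o(1)$. All updates are continuous, so $Q_m$ is continuous in the start.

With $T=B'EB$, expanding (7.1) gives
$$B^+-B=\Sigma EB+B\Phi(T)-\Sigma Z/n+O(d_m^2).$$
Multiply on the left by $Q_m'W_0^{-1}B_0'$. The first two terms become $(W^{(m)})^{-1}T+\Phi(T)+o(1)d_m$, whose leading part is annihilated by $\mathcal L_{W^{(m)}}$. Hence
$$Q_{m+1}-Q_m=-\frac1nQ_m\mathcal L_{W^{(m)}}\big(Q_m'W_0^{-1}B_0'Z\big)+o(1)d_m. \tag{7.3}$$
The total movement up to time $m_n$ is $o(1)$. After that time, the remainder is $o(1)/n$.

**Step 3: two signed measures.** Approximating in $C^1$ and dropping constants, we may assume that $\varphi$ and $\psi$ are finite sums of spherical harmonics of even degrees $\ell\ge2$. Let $\rho_\theta(b)=\int_0^{|b|}\lambda(t,\theta)\,dt$.

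By the Funk–Hecke formula, for every harmonic $Y$ of degree $\ell$,
$$\int\rho_\theta(s\,u'q)Y(u)\,du=a_\ell(s,\theta)Y(q).$$
The multiplier $a_\ell$ is the integral of $\rho_\theta(su_1)$ against a fixed polynomial in $u_1$, so it is smooth for $s>0$. The corresponding multiplier $\kappa_\ell$ of the kernel $|u'q|$ is nonzero for even $\ell$. Both facts are in Groemer (1996, Section 3.4).

Fix $\theta=1/2$. As $s\to\infty$, both $a_\ell$ and $s\partial_sa_\ell$ equal $\kappa_\ell\lambda_1s+O(1)$, while $\partial_\theta a_\ell=O(1)$. As $s\to0$, both equal $\kappa_\ell\lambda(0,\theta)s+O(s^2)$, while $\partial_\theta a_\ell=\kappa_\ell\partial_\theta\lambda(0,\theta)s+O(s^2)$. Suppose that
$$s\partial_sa_\ell=c_1a_\ell+c_2\partial_\theta a_\ell+c_3s^2\qquad\text{for all }s>0.$$
Large $s$ gives $c_3=0$ and $c_1=1$. Small $s$ then gives $c_2=0$, because $\partial_\theta\lambda(0,\theta)<0$. Thus $a_\ell$ is linear in $s$, which contradicts $\lambda(0,\theta)>\lambda_1$. It is also clear that $a_\ell$ is not a multiple of $s^2$.

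By linear duality, there are finitely supported signed measures $\mu_\ell,\tilde\mu_\ell$ on $(0,\infty)$ such that, at $\theta=1/2$,
$$\int s\partial_sa_\ell\,d\mu_\ell=1,\qquad\int a_\ell\,d\mu_\ell=\int\partial_\theta a_\ell\,d\mu_\ell=\int s^2d\mu_\ell=0,$$
$$\int a_\ell\,d\tilde\mu_\ell=1,\qquad\int s^2d\tilde\mu_\ell=0.$$
Let $\varphi_\ell,\psi_\ell$ be the harmonic components of $\varphi,\psi$. In polar coordinates $y=su$ on $\mathbb R^K$, define
$$\nu_\psi=-\sum_\ell\psi_\ell(u)\,du\,\mu_\ell(ds),\qquad\nu_\varphi=-\sum_\ell\varphi_\ell(u)\,du\,\tilde\mu_\ell(ds).$$
Both measures are carried by finitely many spheres, and both have zero mass and zero second moments.

Write $g_\nu(x,\theta)=\int\rho_\theta(y'x)\,\nu(dy)$. If $\varrho-1$ and $\theta-1/2$ are $O(\eta)$, then, in $C^1$ as functions of the unit vector $u$,
$$g_{\nu_\psi}(\varrho u,\theta)=-(\varrho-1)\psi(u)+O(\eta^2),\qquad g_{\nu_\varphi}(\varrho u,\theta)=-\varphi(u)+O(\eta). \tag{7.4}$$

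**Step 4: the distribution of the rows.** Let $\nu_0$ be a mixture, with positive weights, of the uniform laws on these spheres, the uniform law on one very large sphere, and an atom at zero. Put $f(\theta)=\int p(y_1,\theta)\,\nu_0(dy)$. Since $p(0,1/2)<1/2$ and $p(b,1/2)\to1$ as $|b|\to\infty$, the weights can be chosen so that $f(1/2)=1/2$.

The function $f$ is strictly increasing. Also, $[f(\theta)-\theta]/[\theta(1-\theta)]$ is the derivative of a mixture log-likelihood with strictly negative second derivative. It follows that, for some $\kappa'<1$,
$$|f(\theta)-1/2|\le\kappa'|\theta-1/2|\qquad\text{on }[1/4,3/4]. \tag{7.5}$$

For small $\eta>0$, the measure $\nu=\nu_0+\eta\nu_\psi+\eta^2\nu_\varphi$ is a probability measure. Its second moment is $wI$, with $w>0$ independent of $\eta$. Let $x=Ny$, where $y\sim\nu$ and $N=I+\eta e_1e_1'$.

For a unit vector $q$, write $Nq=\varrho u$ with $|u|=1$. Then $\varrho=1+\eta h(q)+O(\eta^2)$ and $u=q+O(\eta)$. Suppose that $\theta=1/2+O(\eta)$. Since $g_{\nu_0}$ is radial, (7.4) shows that the Euclidean gradient of $g_\nu$ at $Nq$ is a multiple of $Nq$ plus $-\eta^2v(q)+O(\eta^3)$. This gradient equals $N^{-1}\mathsf E[x\rho_\theta'(x'q)]$, and $\mathsf Exx'=wN^2$. Hence
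$$(\mathsf Exx')^{-1}\,\mathsf E\big[x\lambda(x'q,\theta)\operatorname{sign}(x'q)\big]=\tau(q,\theta)\,q-\frac{\eta^2}{w}v(q)+O(\eta^3) \tag{7.6}$$
for a scalar $\tau(q,\theta)$, uniformly in $q$. Moreover, $\mathsf Ep(x'q,\theta)=f(\theta)+O(\eta)$, uniformly in $q$ and $\theta\in[1/4,3/4]$.

**Step 5: finitely many rows.** Choose the rows of $\bar B$ in a fixed ball, with empirical law weakly close to the law of $x$. Empirical averages then approximate expectations uniformly over any given bounded equi-Lipschitz family of functions.

To handle the sign function, let $s\in[-1,1]$ equal $\operatorname{sign}(x'q)$ whenever $|x'q|>\zeta$. Replacing $s$ by $x'q/\zeta$, clipped to $[-1,1]$, changes $x\lambda(x'q,\theta)s$ by at most $2\lambda_0|x|(2-|x'q|/\zeta)_+$. This bound is Lipschitz on the ball, and its expectation tends to zero with $\zeta$, uniformly in $q$.

We can therefore choose $\zeta$, and then $\bar B$, so that all expectations in Step 4 are reproduced to within $\eta^3$. This holds uniformly in $q$, in $\theta$, and in the choice of $s$ for each row. For small $\eta$, the condition number of $\bar B$ is at most two.

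Next take $r\ge3$ so large that $1/G\le\eta$ and $\|\mathcal L_{W^{(m)}}-\mathcal L\|\le\eta^3$. Finally take $\delta$ small and $n_0$ large. By (7.5) and the properties of isotonic regression,
$$\max_k|\theta_k^+-1/2|\le\kappa'\max_k|\theta_k-1/2|+O(\eta).$$
Thus $\theta$ stays in $[1/4,3/4]^K$, and $\theta_k=1/2+O(\eta)$ for $m\ge m_n$.

Both $B$ and $B^\star$ equal $B_0Q_m+o(1)$. So, for $m\ge m_n$, the $k$th column of $W_0^{-1}B_0'Z$ is given by the right side of (7.6) at $(Q_me_k,\theta_k)$. The terms $\tau q$ contribute a diagonal matrix to (7.3), which $\mathcal L$ annihilates. With $c=\eta^2/w$,
$$Q_{m+1}-Q_m=\frac cn\big[\mathcal V(Q_m)+O(\eta)\big].$$
The implied constant does not depend on $\eta$, so a sufficiently small $\eta$ proves (3.2). □

### 7.2 Proof of Theorem 4.1

We build a field of the form (3.1) with a clock and two registers, a standard device for simulating maps by flows (Branicky, 1995).

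**Coordinates.** Let $x=(y,z)\in\mathbb R^{2d}$, and let $w(x)\in\mathbb S^{2d}$ be the inverse stereographic image of $x/20$. Parametrize an open set $\mathcal O\subset\mathbb S^{K-1}$ by
$$q=(\sin a,\ \cos a\sin b,\ \cos a\cos b\;w(x)),\qquad0.1<a<0.5,\quad|b|<0.2,\quad|x|<3.$$
The metric is
$$da^2+\cos^2a\,db^2+\cos^2a\cos^2b\;\mu(x)^2|dx|^2,\qquad\mu(x)=\frac{0.1}{1+|x|^2/400}.$$
Since $\cos0.5\cos0.2\cos0.3>1/\sqrt2$, the set $\mathcal O$ lies in a cap of angular radius less than $\pi/4$. Hence $\mathcal O\cup-\mathcal O$ contains no two orthogonal vectors. Let $\iota(y)$ be the point with coordinates $(0.2,0,y,0)$.

**Computing $F$ by gradient flows.** Approximating on $\{|y|\le3\}$ and reducing $\varepsilon$, we may assume that $F$ is smooth. For small $\tau>0$, let $\mathcal N=\{|y|\le2,\ |z|\le\tau^2\}$.

The Euclidean gradient flow of $\tau z'F(y)$ is $\dot y=\tau DF(y)'z$, $\dot z=\tau F(y)$. In unit time, it takes $(y,z)\in\mathcal N$ to
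$$\big(y+O(\tau^2),\ \tau F(y)+O(\tau^2)\big).$$
Follow this by the linear map $(y,z)\mapsto(z/\tau,-\tau^3y)$. The result is $(F(y)+O(\tau),O(\tau^3))$.

This linear map has positive determinant. Every such real matrix is a product of finitely many symmetric positive definite matrices (Ballantine, 1968). Each of these is the time-one gradient flow of a quadratic function. The whole map is therefore a composition of Euclidean gradient flows, whose trajectories from $\mathcal N$ are bounded.

We transfer it to the metric $\mu^2|dx|^2$. Since $\mu$ is radial, dilations are gradient flows for this metric. First contract by a small factor $\kappa$. Then run the above flows with each potential $g(x)$ replaced by $\mu(0)^2\kappa^2g(x/\kappa)$. Finally expand by $1/\kappa$. In the coordinate $x/\kappa$, the middle flows converge uniformly to their Euclidean versions as $\kappa\to0$.

Choose $\tau$ small, then $\kappa$ small, and concatenate the flows using bump functions of time. We obtain a smooth potential $g(t,x)$, supported in $\pi/3<t<2\pi/3$. Solutions of $\dot x=\mu^{-2}\partial_xg(t,x)$ that start at $(y,z)\in\mathcal N$ stay in $\{|x|<3\}$ and end at a point $(y^+,z^+)$ with
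$$|y^+-F(y)|\le\varepsilon/4,\qquad|z^+|\le\tau^2/4. \tag{7.7}$$

**The clock.** Write $(a,b)=(0.3-\varrho\cos t,\ \varrho\sin t)$. Let $(U,V)$ be a smooth planar field that reads $\dot t=1$, $\dot\varrho=0.1-\varrho$ near the circle $\varrho=0.1$. On the arc $\pi/3\le t\le2\pi/3$ of this circle, $t=t(a)$ is a smooth function of $a\in[0.25,0.35]$.

Choose a smooth $\chi(b)$ equal to $1$ for $b\ge0.05$ and to $0$ for $b\le-0.05$. Define
$$\tilde\varphi=\cos^2a\left[\int_0^bV(a,s)\,ds+\chi(b)\cos^2\!\big(0.1\sin t(a)\big)\,g(t(a),x)\right],\qquad\tilde\psi=\frac{U-\partial_a\tilde\varphi}{\sin2a},$$
where the term containing $g$ is zero for $a\notin[0.25,0.35]$. Since $h=\sin^2a$, the field
$$v=\nabla\tilde\varphi+\tilde\psi\nabla h=\nabla(\tilde\varphi+h\tilde\psi)-h\nabla\tilde\psi$$
has $a$-component $U$. Near the circle, its $b$-component is $V$, because $|b|>0.05$ there whenever $a\in[0.25,0.35]$. On the circle, its $x$-component is $\mu^{-2}\partial_xg(t,x)$.

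Cut off $\tilde\varphi,\tilde\psi$ inside $\mathcal O$, leaving them unchanged near the compact set swept out by these trajectories, and extend them evenly. Then $v$ has the form (3.1).

If $Qe_K\in\mathcal O$, then $v$ vanishes at all other columns of $Q$. The argument of $\mathcal L$ in (3.1) is then zero outside the strict upper part of its last column. Consequently $\mathcal V(Q)e_K=v(Qe_K)$ for the Cholesky root, and $\mathcal V(Q)e_K=v(Qe_K)/2$ for the symmetric root.

**Return map.** Consider the section
$$\Xi=\{t=0,\ |\varrho-0.1|\le\zeta,\ x\in\mathcal N\}.$$
By (7.7) and continuity, for small $\zeta$ one revolution of the flow returns $\Xi$ with
$$|\varrho^+-0.1|\le\zeta/2,\qquad|y^+-F(y)|\le\varepsilon/2,\qquad|z^+|\le\tau^2/2.$$

Apply Theorem 3.1 with a tolerance $\varepsilon_1$, and interpolate the points $Q_me_K$ geodesically at times $cm/n$. At iteration $m_n$, the path is within $\varepsilon_1$ of $\iota(y_0)$. Afterwards, for large $n$ and while the path is in $\mathcal O$, its velocity is within $2\varepsilon_1$ of $v$ or $v/2$, according to the root.

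For small $\varepsilon_1$, Gronwall's inequality over one revolution shows that the clock angle increases strictly and that the path returns to $\Xi$ with $|y^+-F(y)|\le\varepsilon$. The same estimate then applies to every later revolution.

Let $y_i$ be the $y$-coordinate when the lifted angle equals $2\pi i$, and let $m_i$ be the nearest iteration. Strict monotonicity of the angle makes $y_i$ continuous in the start. Finally,
$$|Q_{m_i}e_K-\iota(y_i)|\le\zeta+\tau^2+O(1/n),$$
which gives the bound on the loadings when $\tau,\zeta,\varepsilon_1$ are small and $\|B_0\|\ge1$. □

### 7.3 Proof of Theorem 5.1

Write $B=B_0$, and let $P_\Gamma$ set to zero the entries outside its support. For a perturbation $(U,\Delta)$ of $(B,I)$, put $\dot E=-\Lambda_0^{-1}(UB'+BU'+\Delta)\Lambda_0^{-1}$. Then $\dot A=B'\dot EB$ and $\dot C=U+\Lambda_0\dot EB$.

The restricted normal equations give $\dot B^\star=P_\Gamma(\dot C-B\dot A)=P_\Gamma(U+\dot EB)$. By the envelope theorem, the residual variances have the same derivative as in (7.2). Hence
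$$\mathcal J_r(U,\Delta)=\big(P_\Gamma(U+\dot EB)+B\Phi(B'\dot EB),\ \ \Delta+\operatorname{diag}\dot E\big).$$

Measure perturbations by their largest entry. Put $X=(rW)^{-1}B'U$ and $M=(I+rW)^{-1}=O(1/r)$. The identities $\Lambda_0^{-1}=I-BMB'$ and $\Lambda_0^{-1}B=BM$ give, up to errors $O(1/r)$ in operator norm,
$$\dot EB=BX-U,\qquad B'\dot EB=-(X+X'),\qquad\operatorname{diag}\dot E=-\Delta.$$
So $\mathcal J_r=\mathcal J_\infty+O(1/r)$, where $\mathcal J_\infty$ is the composition of the uniformly bounded maps
$$(U,\Delta)\mapsto X\qquad\text{and}\qquad X\mapsto\big(P_\Gamma(BX)-B\Phi(X+X'),\,0\big).$$
Composing them in the other order gives $\mathcal T$.

For every $p\ge1$, it follows that
$$\limsup_r\operatorname{spr}(\mathcal J_r)\le\limsup_r\|\mathcal J_r^p\|^{1/p}\le(C_0\|\mathcal T^{p-1}\|)^{1/p},$$
with $C_0$ independent of $p$. Letting $p\to\infty$ gives the upper bound. For the lower bound, restrict to perturbations that agree across the $r$ copies. This invariant subspace has fixed dimension and contains the range of $\mathcal J_\infty$, so continuity of eigenvalues applies.

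For the Cholesky root, $\mathcal L(X)e_l=\Pi_lXe_l-\sum_{k>l}X_{lk}e_k$. The last sum involves only later columns of $X$. Thus $\mathcal T$ is block triangular, with the diagonal blocks in (5.2). □

### 7.4 Proof of Theorem 5.2

Take $k$ so large that the bounds (5.3) and (5.4) exceed $\bar z^2$. Replace each row of $H$ by four pairwise nonparallel rows that are close to it and have the same support. Call the result $\bar B$. Its nonzero entries exceed 3 in absolute value.

**(a)** If $t$ is a nonzero multiple of some $e_l$, then $\bar Bt$ has exactly four zeros. Any other $t\ne0$ is orthogonal to at most one row in each group, so $\bar Bt$ has at most three zeros.

**(b)** Repeating each row four times leaves $\mathcal T$ unchanged, and $\mathcal T$ is continuous in the nonzero entries. There are finitely many signed permutations, so Theorem 5.1 gives the claim.

**(c)** Take $r\ge3$ and $\delta<1/20$. On a retaining trajectory, $|\bar p_k-2/3|\le\delta$, so $\theta$ stays in $[1/4,3/4]^3$. On the support of $B_0$,
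$$1-p_{jk}\le3(\lambda_0/\lambda_1)e^{-(\lambda_0-\lambda_1)}. \tag{7.8}$$
The weights $\lambda_{jk}$ on the support are therefore bounded uniformly in $\lambda_0$. Since $B^\star$ has the support of $B_0$, it is within $O(\delta+1/n)$ of $B_0$ and has the same signs.

It follows that $(B^+,\Sigma^+)$ is given by one smooth function of $(B,\Sigma)$, $S$, $1/n$ and the values $\lambda_{jk}/n$ on the support. When $S=\Lambda_0$ and the last two arguments vanish, this function is the oracle map.

Compare two retaining trajectories, and let
$$\Delta_m=\big(B^{(m)}-\tilde B^{(m)},\ \Sigma^{(m)}-\tilde\Sigma^{(m)},\ (\theta^{(m)}-\tilde\theta^{(m)})/\lambda_0\big).$$
In what follows, constants do not depend on $\lambda_0$. The logits of $p_{jk}$ and $\tilde p_{jk}$ differ by $O(\lambda_0\|\Delta_m\|)$. Between these two values, $p(1-p)\le\delta$. Hence the last component of $\Delta_{m+1}$ is $O(\delta\|\Delta_m\|)$. By (7.8), the weights on the support differ by
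$$O(\lambda_0^3e^{-\lambda_0}\|\Delta_m\|)=O(\|\Delta_m\|).$$
Together these give
$$\|\Delta_{m+1}-(\mathcal J_r\oplus0)\Delta_m\|=O(\delta+1/n)\,\|\Delta_m\|. \tag{7.9}$$

We finish with the usual cone argument. Let $\mathcal E^u$ be the real spectral subspace of $\mathcal J_r\oplus0$ for eigenvalues of modulus greater than one, and let $\mathcal E^c$ be its spectral complement. By (b), $\mathcal E^u$ is a nonzero subspace of the $(B,\Sigma)$ coordinates. In suitable norms, the linear map expands $\mathcal E^u$ by at least $z_1$ and $\mathcal E^c$ by at most $z_2$, where $z_1>z_2>1$.

For small $\delta$ and large $n$, (7.9) preserves the cone $\|\Delta^c\|\le\|\Delta^u\|$ and multiplies $\|\Delta^u\|$ within it by at least $(z_1+z_2)/2$. But $\Delta_m$ is bounded. So two retaining starts with the same $\theta^{(0)}$ cannot differ by a nonzero element of $\mathcal E^u$. The retaining starts thus form a Borel set that meets each translate of $\mathcal E^u$ at most once. By Fubini's theorem, this set is null.

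**(d)** The model restricted to the support of $B_0$ has nonsingular Fisher information. Indeed, suppose that $UB_0'+B_0U'+\Delta=0$ with $U$ vanishing off that support. Step 1 of Section 7.1 gives $\Delta=0$, so $U=B_0\Omega$ with $\Omega$ skew-symmetric. The zeros in column $l$ force $\Omega e_l$ to be a multiple of $e_l$. Hence $\Omega=0$.

At $S=\Lambda_0$, the restricted unpenalized EM map has derivative $I-\mathcal I_{\rm com}^{-1}\mathcal I_{\rm obs}$, in terms of the complete and observed information matrices (Dempster et al., 1977). Its spectrum lies in $[0,1)$, so the map is a local contraction in a suitable norm.

The sampling error perturbs this map by $O_P(n^{-1/2})$. The bounded weights on the support and the prior on $\Sigma$ perturb it by $O(1/n)$. Thus the iterates of support-restricted EM stay within $O_P(n^{-1/2})$ of $(B_0,I)$, uniformly in the iteration and the start, as long as $\theta\in[1/4,3/4]^3$.

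Off the support, $|\beta_{jk}|\le1/\lambda_0$ initially and $\beta_{jk}=0$ afterwards. There $p_{jk}\le3e\lambda_1/\lambda_0$, and so $\lambda_{jk}\ge\lambda_0/2$ for large $n$. With (7.8), this keeps the inclusion probabilities within $\delta$ of their indicators and keeps $\theta$ in $[1/4,3/4]^3$, by induction.

Finally, $C-B^\star A=O_P(n^{-1/2})$, whereas the thresholds $\sigma_j^2\lambda_{jk}/n$ off the support are of order $\lambda_0/n\gg n^{-1/2}$. With probability tending to one, each restricted solution therefore solves the full problem (2.2). Hence EM follows the restricted trajectory and retains $B_0$. □
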